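\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\app}[2]{\section*{Appendix #1. #2}\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}%
\renewcommand{\theHequation}{#1.\arabic{equation}}}

\begin{document}
\begin{frontmatter}
\title{The Least Attainable Risk of the Global Minimum Variance Portfolio
for Time-Varying Spiked Models}
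\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the smallest out-of-sample variance that any portfolio rule can achieve when Gaussian returns follow a spiked covariance model whose large and small spikes change over time, and the number of assets is proportional to the sample size. The spikes may follow an essentially arbitrary unknown path. The answer is the minimum variance for the current covariance matrix plus a penalty, which is determined by an explicit operator equation. A single polynomial-time rule attains this value for every path, without knowing any parameter, and does at least as well for sub-Gaussian returns. For one spike with stationary drift the value reduces to two scalar equations. When a single spike moves, all rules based on the sample covariance matrix of a rolling window are strictly suboptimal, whatever the window length and the spectral correction. For a small spike they can lose an unbounded factor.
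\end{abstract}
\end{frontmatter}

\section{Introduction}

Markowitz \cite{Mark} reduced the choice of a portfolio to a trade-off between mean and variance. The global minimum variance portfolio (GMVP) is the efficient portfolio that does not depend on the means, so its performance is decided by how well the covariances can be learned.

Consider $M$ assets with returns
\begin{equation}\label{eq:returns}
y_i=\mu+\Sigma_i^{1/2}\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the entries of the $\xi_i$ are independent and standardized. After seeing these returns, an investor chooses weights $w$ with $\one_M\T w=1$ and bears the risk $\sigma_M^2(w)=w\T\Sigma_{n+1}w$. If $\Sigma_{n+1}$ were known, the best choice and its risk would be
\[
w_{GMVP}=\frac{\Sigma_{n+1}^{-1}\one_M}{\one_M\T\Sigma_{n+1}^{-1}\one_M},\qquad
\sigma_M^2(w_{GMVP})=\frac1{\one_M\T\Sigma_{n+1}^{-1}\one_M}.
\]

Substituting the sample covariance matrix works poorly when $M/n\to J>0$, even if $\Sigma_i$ is constant. The remedies fall into two groups. The first constrains or shrinks the weights \cite{JM,BPS}. The second corrects the sample eigenvalues \cite{LW} or eigenvectors \cite{GPS}. Much of the second group uses the spiked model \cite{John}, in which all but finitely many population eigenvalues are equal and the sample spectrum is well understood \cite{BBP,BS,Paul}. Yang, Couillet and McKay \cite{YCM} optimized the eigenvalue correction for the GMVP in this model. Li and Huang \cite{LH}, whose paper is our starting point, allow spikes both above and below the common eigenvalue. They regularize the two kinds separately and choose the two regularization parameters by minimizing the limiting risk.

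In \cite{LH} the covariance matrix is introduced with a time index and the empirical study uses a rolling window, but the theory treats a constant matrix and a two-parameter family of rules. We ask the question behind that study. When the spikes move, what is the least risk that \emph{any} rule can achieve, and can a spectrally corrected rolling window achieve it? We prove the following.
\begin{itemize}
\item For an arbitrary path of bounded spikes of either sign, the least risk is given by one operator equation (Theorems \ref{th:fp} and \ref{th:lower}). The spikes need not be distinct or exceed a detection threshold, and $J\ge1$ is allowed.
\item One rule, built from products of sub-period covariance matrices, attains this risk for all paths at once (Theorem \ref{th:upper}). Asymptotically, nothing is lost by not knowing the dynamics or by being restricted to polynomial time.
\item For one spike with stationary drift, the risk has a scalar formula (Theorem \ref{th:stat}).
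\item Rolling windows are strictly suboptimal for a moving spike, and their loss can be unbounded (Theorem \ref{th:window}).
\end{itemize}

Three lines of earlier work are close to ours. The first estimates changing covariance matrices through parametric dynamics \cite{ELW}, empirical calibration \cite{BCL} or sparsity \cite{HY}. It does not identify an exact optimum over all rules.

The second uses Krylov spaces of a single covariance matrix, as in the multistage Wiener filter \cite{GRS}. For regression with a constant covariance, Lecoiu, Mukherjee and Sur \cite{LMS} found the best spectral filter in the spiked model, and Lu, Goodhill and Hu \cite{LGH} attained the best filter by cross-validation in a Krylov space. Our rule and the leave-one-out identity \eqref{eq:loo} are versions of these ideas for several noncommuting matrices.

The third gives Bayes limits for low-rank estimation \cite{Mio,Ree}. Positive spikes with finitely many regimes and a known product prior fit the matrix tensor product model of Reeves \cite{Ree}. He gives a variational formula for the mutual information, and obtains the estimation error where its optimizer is unique. Rossetti and Reeves \cite{RR} analyse message passing for that model with known couplings, and our iteration \eqref{eq:iter} is a state evolution of the same type. We also borrow from this literature the device of revealing weak Gaussian side information. Those results do not cover small spikes, which are not of the form signal plus white noise, or unknown deterministic paths. Nor do they show in general that an algorithm reaches the statistical limit. Our lower bound uses a different method: the posterior score of the spike directions turns out to be asymptotically linear, which forces the best estimator into a Krylov space.

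Section \ref{sec:model} describes the model and the rule. Section \ref{sec:main} states the general theorems. Section \ref{sec:comp} evaluates the risk in examples and compares it with rolling windows, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{A Sub-Period Krylov GMVP under the Time-Varying Spiked Model}\label{sec:model}

Let $e=e_0,e_1,\dots$ be the standard basis of $\ell^2$. We identify $\R^M$ with the span of the first $M$ of these vectors and extend matrices by zero. We write $z\T z'$ for the inner product, $|z|$ for the norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put $P=I-ee\T$. For $i=1,\dots,n+1$ the covariance matrix is
\begin{equation}\label{eq:model}
\Sigma_i=\sigma^2\,U(I+A_i)U\T,\qquad
A_i=\sum_{j=1}^r\lambda_{ij}v_{ij}v_{ij}\T,\qquad Ue=\one_M/\sqrt M .
\end{equation}
Here $v_{i1},\dots,v_{ir}$ are orthonormal and $U$ is orthogonal. A spike with $\lambda_{ij}>0$ is a risk factor, and one with $-1<\lambda_{ij}<0$ is a hedge. The deterministic matrices $A_i$ describe the sizes of the spikes and the angles that they make with each other, across dates, and with $\one_M$. The matrix $U$ places this configuration among the assets. The investor knows none of these quantities.

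Our rule holds out the last $n_0$ observations and cuts the others into $2^k$ sub-periods. The integers $n_0$ and $k$ need only satisfy
\[
k\to\infty,\qquad n_0/n\to0,\qquad 4^{k^2}/n_0\to0 .
\]
For example, $n_0=\lfloor n/\log n\rfloor$ and $k=\lfloor\frac12\sqrt{\log_2n}\rfloor$ will do. Let $\bar y$ be the mean of the first $n-n_0$ returns. For $1\le j\le2^k$ put
\[
I_j=\Big\{i:\ \frac{j-1}{2^k}<\frac i{n-n_0}\le\frac j{2^k}\Big\},\qquad
\hat S_j=\frac1M\sum_{i\in I_j}(y_i-\bar y)(y_i-\bar y)\T ,
\]
and let
\[
\mathcal V_k=\operatorname{span}\{\hat S_{j_1}\hat S_{j_2}\cdots\hat S_{j_l}\one_M:\ 0\le l\le k,\ 1\le j_1,\dots,j_l\le2^k\}.
\]
Let $\hat S_0$ be the ordinary sample covariance matrix of the last $n_0$ returns. The sub-period Krylov portfolio is
\begin{equation}\label{eq:rule}
\hat w_{SK}=\arg\min\{w\T\hat S_0w:\ w\in\mathcal V_k,\ \one_M\T w=1\},
\end{equation}
where ties are broken by least norm. Since $\dim\mathcal V_k\le2^{k^2+1}$, it takes $O(2^{k^2}Mn)$ arithmetic operations.

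\section{Limit of the Portfolio Risk and Its Optimality}\label{sec:main}

\begin{assumption}\label{as:1}
$M,n\to\infty$ and $M/n\to J\in(0,\infty)$. The entries of the $\xi_i$ are i.i.d.\ with a fixed sub-Gaussian law of mean zero and variance one.
\end{assumption}
We measure time in units of $M$ observations, so the history has length $T=1/J$.

\begin{assumption}\label{as:2}
$r$ and $\sigma^2>0$ are fixed, and $cI\le I+A_i\le c^{-1}I$ for a constant $c\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:3}
There is a measurable path $A(t)$ of compact self-adjoint operators on $\ell^2$ such that $\int_0^T\|A_{\lceil nt/T\rceil}-A(t)\|\,dt\to0$.
\end{assumption}
Because $U$ may depend on $M$, this restricts only sizes and angles. By the Gram--Schmidt procedure it can be arranged whenever the $\lambda_{ij}$, and the inner products among the spike vectors and $\one_M/\sqrt M$, converge uniformly to piecewise continuous functions of the rescaled dates. Rough drift, structural breaks and recurring regimes are all allowed.

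\begin{assumption}\label{as:4}
For some operator $A_*$, $\ \lim_{\delta\downarrow0}\limsup_M\max_{(1-\delta)n\le i\le n+1}\|A_i-A_*\|=0$.
\end{assumption}
This says that no break occurs exactly at the investment date.

Let $\cN$ be the set of bounded positive semidefinite operators $N$ on $\ell^2$ with $Ne=0$. For $N\in\cN$ define
\begin{gather}
Q(N)=ee\T+N(I+N)^{-1},\qquad \Gamma(N,A)=Q(N)\big(I+AQ(N)\big)^{-1},\notag\\
F(N)=\int_0^TPA(t)\,\Gamma(N,A(t))\,A(t)P\,dt,\qquad
R(N)=\frac1{e\T\Gamma(N,A_*)e}.\label{eq:F}
\end{gather}
If $N$ is invertible on $e^\perp$, then $\Gamma(N,A)=(I+A+N^{-1})^{-1}$, with the convention $N^{-1}e=0$. So $R(N)$ is the normalized minimum variance for the covariance $I+A_*+N^{-1}$. It equals the risk of equal weights at $N=0$, and tends to the risk of $w_{GMVP}$ when $N=\kappa P$ and $\kappa\to\infty$.

\begin{theorem}\label{th:fp}
Under Assumptions \ref{as:1} to \ref{as:4}, the iterates
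\begin{equation}\label{eq:iter}
N_0=0,\qquad N_{k+1}=F(N_k)
\end{equation}
increase and converge in trace norm to the least solution $N_*\in\cN$ of $N=F(N)$. Every solution $N\in\cN$ satisfies $(N-N_*)N_*=0$ and gives the same value $R(N)=R(N_*)=:R_*$.
\end{theorem}

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:1} to \ref{as:4}, for every sequence of $\mu$ and $U$,
\[
M\sigma_M^2(\hat w_{SK})\le\sigma^2R_*+o_P(1).
\]
\end{theorem}

A rule could be optimal at one $U$ by guessing it. A lower bound must therefore average over $U$ or require equivariance. Call a rule \emph{equivariant} if $\hat w(Oy_1,\dots,Oy_n)=O\hat w(y_1,\dots,y_n)$ for all orthogonal $O$ with $O\one_M=\one_M$. The rules of \cite{LW,YCM,LH} and the rule \eqref{eq:rule} are equivariant.

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:1} to \ref{as:4} hold with Gaussian $\xi_i$. Let $U$ be independent of the $\xi_i$ and uniform among the orthogonal matrices with $Ue=\one_M/\sqrt M$. Let $\hat w$ be any measurable function of $y_1,\dots,y_n$ with $\one_M\T\hat w=1$. It may depend on $\mu$, $\sigma^2$ and $A_1,\dots,A_{n+1}$. Then
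\[
M\sigma_M^2(\hat w)\ge\sigma^2R_*-o_P(1).
\]
For equivariant rules the same bound holds for every deterministic sequence $U$. In particular, $M\sigma_M^2(\hat w_{SK})\to\sigma^2R_*$ in probability.
\end{theorem}

\section{Explicit Risks and Comparison}\label{sec:comp}

All comparisons in this section are analytic. The main example is one spike with a continuous unit direction:
\begin{equation}\label{eq:one}
A(t)=\lambda v(t)v(t)\T,\qquad \lambda\in(-1,\infty)\setminus\{0\},\qquad e\T v(t)=\sqrt b,\quad 0<b<1 .
\end{equation}
Put $q(t)=v(t)\T Q(N)v(t)\in[b,1]$ and $s(q)=\lambda^2q/(1+\lambda q)$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:oneF}
F(N)=\int_0^Ts(q(t))\,Pv(t)v(t)\T P\,dt,\qquad
R(N)=\frac{1+\lambda q(T)}{1+\lambda(q(T)-b)} .
\end{equation}
The last expression is strictly decreasing in $q(T)$. At $N=N_*$, the number $q(T)$ is the best limiting squared cosine between an estimator and the current spike vector, by Lemma \ref{lem:rec}(a) and Proposition \ref{prop:ov} below.

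\subsection{Constant Spike}

If $v$ is constant, the equation becomes $1/(1-q)=1/(1-b)+s(q)/J$. For $\lambda^2>J$ and $b\downarrow0$, its solution tends to $(\lambda^2-J)/(\lambda(\lambda+J))$. This is the sample eigenvector overlap \cite{Paul} on which the risk formula of \cite{LH} is based.

\subsection{Stationary Drift}

Let $\psi(x)=x-\log(1+x)$ and $\chi(x)=\log(1+x)-x/(1+x)$.

\begin{theorem}\label{th:stat}
In \eqref{eq:one}, suppose that $v(t)\T v(t')=b+\frac1{2\pi}\int_\R e^{\mathrm i\omega(t-t')}f(\omega)\,d\omega$ for all real $t,t'$, with a bounded spectral density $f$. The equation
\begin{equation}\label{eq:qbar}
\bar q=b+\frac1{2\pi}\int_\R\frac{s(\bar q)f(\omega)^2}{1+s(\bar q)f(\omega)}\,d\omega
\end{equation}
has a unique solution in $[b,1]$. As $T\to\infty$, $R_*$ decreases to $(1+\lambda q_\infty)/(1+\lambda(q_\infty-b))$, where $q_\infty$ is the unique solution in $[b,\bar q]$ of
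\begin{equation}\label{eq:qinf}
\psi(\lambda q_\infty)=\psi(\lambda\bar q)-\frac1{2\pi}\int_\R\chi\big(s(\bar q)f(\omega)\big)\,d\omega .
\end{equation}
\end{theorem}

Here $\bar q$ is the accuracy available in hindsight, and $q_\infty$ is the accuracy available in real time. Thus \eqref{eq:qinf} plays the part of the relations between filtering and smoothing errors in Gaussian channels \cite{Dun,GSV}.

For exponential decorrelation, $v(t)\T v(t')=b+(1-b)e^{-\theta|t-t'|}$, the two equations read
\[
\frac{(1-b)^2}{(1-\bar q)^2}=1+\frac{2(1-b)s(\bar q)}\theta,\qquad
\psi(\lambda q_\infty)=\psi(\lambda\bar q)-\frac{\theta(\bar q-b)^2}{2(1-b)(1-\bar q)} .
\]
As $b\downarrow0$, $\bar q$ tends to the largest zero in $[0,1)$ of $s(q)-\frac\theta2((1-q)^{-2}-1)$, and $\psi(\lambda q_\infty)$ tends to the integral of this function from $0$ to that zero. Both limits are positive exactly when $|\lambda|>\sqrt\theta$. With unlimited history, the drift rate $\theta$ therefore replaces $J$ in the familiar threshold $|\lambda|>\sqrt J$.

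\subsection{Rolling Windows}

A \emph{window rule} is any measurable function of the sample mean and sample covariance matrix of the last $n_1\le n$ returns. The function and the nonrandom length $n_1$ may be tuned with full knowledge of $\mu$, $\sigma^2$ and the $A_i$. This class contains the rolling versions of the rules in \cite{BPS,LW,YCM,LH}, and every other correction of the sample eigenvalues or eigenvectors computed from those two statistics. Put
\[
\bar A_\tau=\frac1\tau\int_{T-\tau}^TA(t)\,dt,\qquad
F_\tau(N)=\tau P\bar A_\tau\Gamma(N,\bar A_\tau)\bar A_\tau P,\qquad F_0=0 .
\]

\begin{theorem}\label{th:window}
Consider the setting of Theorem \ref{th:lower}.
\begin{enumerate}
\item[(a)] For each $\tau\in[0,T]$ there is a solution $N\in\cN$ of $N=F_\tau(N)$ such that every window rule with $n_1/M\to\tau$ satisfies $M\sigma_M^2(\hat w)\ge\sigma^2R(N)-o_P(1)$.
\item[(b)] In \eqref{eq:one}, suppose that $v$ is not constant on any interval $[T-\tau,T]$ with $\tau>0$. Then there is $\delta>0$ such that every window rule satisfies $M\sigma_M^2(\hat w)\ge\sigma^2(R_*+\delta)-o_P(1)$.
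\item[(c)] In \eqref{eq:one}, let $T=2\pi$ and $v(t)=(e+e_1\cos t+e_2\sin t)/\sqrt2$. There is an absolute constant $c_0>0$ such that, for each $\lambda\in(-1,0)$, every window rule satisfies $M\sigma_M^2(\hat w)\ge\sigma^2c_0-o_P(1)$. In contrast,
\[
R_*\sim\frac{2\pi}{\pi-1}(1+\lambda)\qquad\text{as }\lambda\downarrow-1 .
\]
\end{enumerate}
\end{theorem}

In (c), the normalized risk of $w_{GMVP}$ is asymptotic to $2(1+\lambda)$. As the hedge becomes perfect, the ratio of the risk of $\hat w_{SK}$ to that of $w_{GMVP}$ tends to $\pi/(\pi-1)$. For every window rule this ratio tends to infinity.

\section{Conclusion}\label{sec:concl}

In the time-varying spiked model, the cost of estimating the GMVP is an additional covariance $N_*^{-1}$, and the rule \eqref{eq:rule} pays no more than this. Averaging a moving spike over a window destroys information that no later correction restores. Products of sub-period covariance matrices keep all of the information that matters in the limit.

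The results have limits. They concern independent returns and bounded spikes, and the lower bound is for Gaussian returns with no prior information about $U$. We give no convergence rate and report no experiments. Theorem \ref{th:lower} applies to exponentially weighted covariance matrices, but the strict gap of Theorem \ref{th:window} is proved only for equally weighted windows.

\app{A}{Proof of Theorem \ref{th:fp}}

Throughout the appendices, $C$ denotes a constant. The operators $A_*$ and, for almost every $t$, $A(t)$ inherit the rank and spectral bounds of Assumption \ref{as:2}. Also $A(t)\to A_*$ as $t\uparrow T$ outside a null set.

\emph{Basic properties.} Write $Q=Q(N)$ and $\Gamma=\Gamma(N,A)$. Since $0\le Q\le I$, the operator $I+Q^{1/2}AQ^{1/2}$ lies between $cI$ and $c^{-1}I$. Hence
\begin{equation}\label{eq:Gsym}
\Gamma=Q^{1/2}(I+Q^{1/2}AQ^{1/2})^{-1}Q^{1/2},\qquad cQ\le\Gamma\le c^{-1}Q .
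\end{equation}
The inverse $(I+AQ)^{-1}=I-A\Gamma$ is uniformly bounded. So $\Gamma$ is Lipschitz in $(N,A)$ in operator norm, and
\begin{equation}\label{eq:Gdiff}
\Gamma(N',A)-\Gamma(N,A)=(I+Q(N')A)^{-1}\big(Q(N')-Q\big)(I+AQ)^{-1}.
\end{equation}
If $N'\to N$ strongly, then $Q(N')\to Q$ strongly. By \eqref{eq:Gdiff} and dominated convergence, $R(N')\to R(N)$ and $F(N')\to F(N)$ in trace norm. Moreover $\tr F(N)\le CT$. These facts about $F$ use the rank bound only through a bound on $\|A(t)\|_F$, so they also hold for paths made of time averages of $A$.

Next,
\begin{equation}\label{eq:var}
z\T\Gamma z=\min_{y\perp e}\big\{y\T Ny+(z-y)\T(I+A)^{-1}(z-y)\big\}.
\end{equation}
Indeed, take $\zeta=(I+AQ)^{-1}z$ and $y=(I-Q)\zeta$. Then $z-y=(I+A)Q\zeta$ and $Ny=PQ\zeta$. So $y$ is a critical point of this convex problem, and its value is $z\T Q\zeta=z\T\Gamma z$. By \eqref{eq:var}, $\Gamma$ and $F$ are increasing and concave in $N$ for the semidefinite order, and $R$ is decreasing.

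\emph{Existence.} The $N_k$ increase and have bounded traces, so they converge in trace norm to a solution $N_*$. By induction, $N_k\le N$ for every solution $N$. For $h>0$, the same iteration converges strongly to the least solution $N^h$ of
\begin{equation}\label{eq:Nh}
N^h=hP+F(N^h).
\end{equation}
As $h\downarrow0$, $N^h$ decreases strongly to a solution of $N=F(N)$, which we call $N^+$.

\emph{Comparison of solutions.} We use a pairing argument in the spirit of Brezis and Oswald \cite{BO}. Let $Q_*=Q(N_*)$ and $\Theta=I-Q_*=P(I+N_*)^{-1}$. The operator $\tilde A(t)=A(t)(I+Q_*A(t))^{-1}$ is self-adjoint. By \eqref{eq:Gdiff}, the derivative of $F$ at $N_*$ is
\[
\cL X=\int_0^TP\tilde A(t)\,\Theta X\Theta\,\tilde A(t)P\,dt .
\]
It is symmetric for the pairing $[X,Y]=\tr(\Theta X\Theta Y)$, and this pairing is nonnegative on pairs of positive operators. Concavity gives $F(N)\le N_*+\cL(N-N_*)$ for all $N\in\cN$.

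Let $N$ be a solution, and put $D=N-N_*\ge0$ and $D_k=N_*-N_k\ge0$. The last inequality gives $D\le\cL D$ and $D_{k+1}\ge\cL D_k$. Therefore
\[
[D,D_{k+1}]\ge[D,\cL D_k]=[\cL D,D_k]\ge[D,D_k]\ge0 .
\]
Since $D_k\to0$, we obtain $0=[D,D_0]=\tr\big(DN_*(I+N_*)^{-2}\big)$. Hence $DN_*=0$.

Let $\mathcal H$ be the closed range of $Q_*$, which is spanned by $e$ and the range of $N_*$. The operator $D$ vanishes on $\mathcal H$, so $\mathcal H$ reduces $Q(N)$ and $Q(N)=Q_*$ on $\mathcal H$. For $z\perp\mathcal H$, \eqref{eq:Gsym} gives
\[
0=z\T N_*z\ge c\int_0^T|Q_*^{1/2}A(t)z|^2dt .
\]
Letting $t\uparrow T$ shows that $A_*z\perp\mathcal H$. Thus $\mathcal H$ also reduces $A_*$. As $e\in\mathcal H$, it follows that $R(N)=R(N_*)$. \qed

\app{B}{Proof of Theorem \ref{th:upper}}

Put $x_i=\sigma^{-1}U\T(y_i-\mu)$, which has covariance $\Omega_i=I+A_i$. We write $O_L(a)$ for a random variable whose $L^\kappa$ norm is at most $C_\kappa a$ for every $\kappa<\infty$, uniformly in $M$ and in the sample indices. For deterministic $z$ and $B$, the sub-Gaussian Hoeffding, Hanson--Wright and operator norm inequalities \cite{Ver} give
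\[
z\T x_i=O_L(|z|),\qquad x_i\T Bx_i-\tr(B\Omega_i)=O_L(\sqrt M\|B\|),\qquad
\Big\|\frac1M\sum_ix_ix_i\T\Big\|=O_L(1).
\]
The last norm is also below a fixed constant with probability tending to one.

Fix $K$ and disjoint index sets $I_1,\dots,I_K$. Suppose that $|I_j|/M\to\alpha_j>0$ and that $|I_j|^{-1}\sum_{i\in I_j}A_i\to\bar A_j$ in norm. Put
\[
S_j=\frac1M\sum_{i\in I_j}x_ix_i\T,\qquad
\bar F(N)=\sum_j\alpha_jP\bar A_j\Gamma(N,\bar A_j)\bar A_jP .
\]
Fix bounded deterministic \emph{seeds} $g_0=e,g_1,\dots,g_d\in\R^M$. A \emph{word} is a product of the $S_j$, possibly empty. A \emph{polynomial vector} of degree at most $k$ is a formal linear combination of terms $\omega g_a$, where $\omega$ is a word of length at most $k$ and the coefficients do not depend on $M$.

\begin{lemma}\label{lem:poly}
Every subsequence has a further subsequence along which the following holds. There are a linear map $m$ into $\ell^2$ and a bilinear form $\gamma$ such that, for all polynomial vectors $p,p'$ and all $z\in\ell^2$,
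\[
z\T p\to z\T m(p),\qquad p\T p'\to\gamma(p,p'),\qquad\frac1M\sum_{i\in I_j}x_i\T p\to0
\]
in probability. Put $\nu(p,p')=\gamma(p,p')-m(p)\T m(p')$. There are linear maps $W_j$, with $\deg(W_jp-S_jp)\le\deg p$, such that
\begin{gather*}
m(W_jp)=\alpha_j\bar A_jm(p),\qquad \nu(g_a,W_jp)=0,\\
\nu(W_jp,W_lp')=\delta_{jl}\,\alpha_j\big\{\gamma(p,p')+m(p)\T\bar A_jm(p')\big\}.
\end{gather*}
\end{lemma}

\begin{proof}
A superscript $(i)$ means that $x_i$ is replaced by zero. For $i\in I_j$, telescoping gives
\[
\omega-\omega^{(i)}=\frac1M\sum_{\omega=\omega'S_j\omega''}\omega'^{(i)}x_ix_i\T\omega'' ,
\]
where the sum is over the occurrences of $S_j$ in $\omega$. Hence
\begin{equation}\label{eq:loo}
x_i\T\omega z=x_i\T\omega^{(i)}z+\sum_{\omega=\omega'S_j\omega''}\frac{x_i\T\omega'^{(i)}x_i}M\;x_i\T\omega''z .
\end{equation}
For bounded deterministic $z,z'$, induction on the length gives $x_i\T\omega z=O_L(1)$. Therefore
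\begin{equation}\label{eq:small}
|(\omega-\omega^{(i)})z|=O_L(M^{-1/2}),\quad
z'^\top(\omega-\omega^{(i)})z=O_L(M^{-1}),\quad
\tr(\omega-\omega^{(i)})=O_L(1).
\end{equation}
By the Efron--Stein inequality, $z'^\top\omega z$ and $M^{-1}\tr\omega$ have variance $O(1/M)$. Choose a subsequence along which, for all words and seeds, $\E\,\omega g_a$ converges weakly, $\E\,g_{a'}\T\omega g_a$ converges, and $M^{-1}\E\tr\omega$ converges to some $t_\omega$. This defines $m$ and $\gamma$.

Define linear maps by
\[
D_j(\omega g_a)=\omega g_a-\sum_{\omega=\omega'S_j\omega''}t_{\omega'}\,\omega''g_a,\qquad
W_jp=S_jD_jp-\alpha_jp .
\]
By \eqref{eq:loo}, $x_i\T D_jp-x_i\T p^{(i)}\to0$ in $L^2$, uniformly in $i\in I_j$. For any numbers $a_i$,
\[
\Big|\frac1M\sum_{i\in I_j}a_ix_i\Big|^2\le\|S_j\|\,\frac1M\sum_{i\in I_j}a_i^2 .
\]
So $S_jD_jp=M^{-1}\sum_{i\in I_j}x_ix_i\T p^{(i)}+o_P(1)$ in norm. Since $\bar A_j$ is compact, $\bar A_jp\to\bar A_jm(p)$ in norm, in probability. With $\Xi_i=x_ix_i\T-\Omega_i$ and \eqref{eq:small}, we get
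\[
W_jp=\alpha_j\bar A_jm(p)+H_j(p)+o_P(1),\qquad H_j(p)=\frac1M\sum_{i\in I_j}\Xi_ip^{(i)} .
\]
All these vectors have norm $O_L(1)$, so the limits of their inner products equal the limits of the expectations. The first two identities follow from $\E H_j(p)=0$.

For the third we compute $\E H_j(p)\T H_l(p')$. Since $|x_i|^2=M+O_L(\sqrt M)$, we have $\|\E\,\Xi_i^2-M\Omega_i\|=O(\sqrt M)$. So the diagonal terms give the stated limit. For $i\ne i'$ put $\delta=p^{(i)}-p^{(ii')}$ and $\delta'=p'^{(i')}-p'^{(ii')}$. Averaging first over $x_{i'}$ and then over $x_i$ shows that
\[
\E(\Xi_ip^{(i)})\T\Xi_{i'}p'^{(i')}=\E(\Xi_i\delta)\T\Xi_{i'}\delta' .
\]
Here $\delta$ is independent of $x_i$, and $\delta'$ is independent of $x_{i'}$. Thus $|\delta|$, $|\delta'|$, $x_i\T\delta$ and $x_{i'}\T\delta'$ are all $O_L(M^{-1/2})$, while $|x_i|$, $|x_{i'}|$ and $x_i\T x_{i'}$ are $O_L(M^{1/2})$. Expanding the two factors $\Xi$ bounds the expectation by $O(M^{-1/2})$. The off-diagonal terms therefore vanish in the limit.

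In the same way, $\E(x_i\T p^{(i)})(x_{i'}\T p^{(i')})=O(1/M)$ for $i\ne i'$. So $M^{-1}\sum_{i\in I_j}x_i\T D_jp\to0$. The map $D_j$ is onto, because $D_jp-p$ has lower degree than $p$. This proves the remaining limit.
\end{proof}

\begin{lemma}\label{lem:rec}
Along such a subsequence the following hold.
\begin{enumerate}
\item[(a)] Let $\bar N_0=0$ and $\bar N_{k+1}=\bar F(\bar N_k)$. For every $k$ and $z\in\ell^2$ there is a polynomial vector $p$ of degree at most $k$, with the single seed $e$, such that $m(p)=Q(\bar N_k)z$ and $\gamma(p,p)=z\T Q(\bar N_k)z$.
\item[(b)] Suppose that $m(g_a)=\sqrt h\,e_a$ and $\nu(g_a,g_{a'})=\delta_{aa'}$ for $1\le a,a'\le d$. Let $N\in\cN$ satisfy $N\ge hP+\bar F(N)$. Then $(z\T m(p))^2\le z\T Q(N)z\cdot\gamma(p,p)$ for all $p$ and $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\nu(e,\cdot)=0$ and the following identities, valid for $Q=Q(N)$:
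\begin{equation}\label{eq:QN}
N(I-Q)=PQ,\qquad Q^2+(I-Q)N(I-Q)=Q .
\end{equation}

(a) For $k=0$ take $p=(e\T z)e$. For the induction step, let $Q=Q(\bar N_k)$, $Q'=Q(\bar N_{k+1})$ and $y=(I-Q')z$. Let $p_j$ be the vector of degree at most $k$ associated with $(I+\bar A_jQ)^{-1}\bar A_jy$. With $\Gamma_j=\Gamma(\bar N_k,\bar A_j)$,
\[
m(p_j)=\Gamma_j\bar A_jy,\qquad
\gamma(p_j,p_j)+m(p_j)\T\bar A_jm(p_j)=y\T\bar A_j\Gamma_j\bar A_jy .
\]
Take $p=\beta e+\sum_jW_jp_j$, with $\beta$ chosen so that $e\T m(p)=e\T z$. Lemma \ref{lem:poly} gives $Pm(p)=\bar N_{k+1}y$ and $\nu(p,p)=y\T\bar N_{k+1}y$. By \eqref{eq:QN}, $m(p)=Q'z$ and $\gamma(p,p)=z\T Q'z$.

(b) Put $Q=Q(N)$ and use induction on the degree. Since $W_j$ has leading term $S_j$, we can write $p=\sum_{a=0}^d\beta_ag_a+\sum_jW_jp_j$ with $p_j$ of lower degree than $p$. The second sum is absent in degree zero. By the induction hypothesis and the Riesz representation theorem, $m(p_j)=Q^{1/2}u_j$ with $|u_j|^2\le\gamma(p_j,p_j)$. For $y\perp e$, Lemma \ref{lem:poly} gives
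\begin{align*}
y\T m(p)&=\sqrt h\sum_{a\ge1}\beta_a\,y\T e_a+\sum_j\alpha_j\,y\T\bar A_jQ^{1/2}u_j,\\
\nu(p,p)&\ge\sum_{a\ge1}\beta_a^2+\sum_j\alpha_j\,u_j\T(I+Q^{1/2}\bar A_jQ^{1/2})u_j .
\end{align*}
By Cauchy--Schwarz and \eqref{eq:Gsym},
\[
(y\T m(p))^2\le y\T(hP+\bar F(N))y\cdot\nu(p,p)\le y\T Ny\cdot\nu(p,p).
\]
Take $y=(I-Q)z$, so that $z=Qz+y$. A second application of Cauchy--Schwarz gives
\[
(z\T m(p))^2\le\big(|Qz|^2+y\T Ny\big)\big(|m(p)|^2+\nu(p,p)\big).
\]
By \eqref{eq:QN}, the right side is $z\T Qz\cdot\gamma(p,p)$.
\end{proof}

\emph{Proof of the theorem.} Fix $k_0$ and $k_1$. Apply the lemmas to the partition of the first $n-n_0$ dates into $2^{k_1}$ sub-periods. Then $\bar A_j$ is the average of $A$ over a dyadic subinterval of $[0,T]$. Let $Q=Q(\bar N_{k_0})$, and take $p$ from Lemma \ref{lem:rec}(a) with $z=(I+A_*Q)^{-1}e$. Then
\[
e\T p\to\frac1{R(\bar N_{k_0})},\qquad
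p\T\Omega_{n+1}p\to z\T Q(I+A_*Q)z=\frac1{R(\bar N_{k_0})} .
\]
Centering at the sample mean changes $S_j$ by a bounded combination of outer products of the vectors $M^{-1}\sum_{i\in I_l}x_i$. These have norm $O_P(1)$ and are asymptotically orthogonal to every polynomial vector, by Lemma \ref{lem:poly}. By induction on the degree, the centered version $\hat p$ satisfies $|\hat p-p|=o_P(1)$.

The dyadic partitions are nested, so $U\hat p\in\mathcal V_k$ once $k\ge\max(k_0,k_1)$. Using the portfolio $U\hat p/(\sqrt M\,e\T\hat p)$, we obtain
\begin{equation}\label{eq:best}
\min\{M\sigma_M^2(w):\ w\in\mathcal V_k,\ \one_M\T w=1\}\le\sigma^2R(\bar N_{k_0})+o_P(1).
\end{equation}
The bound does not depend on the subsequence, so it holds along the full sequence. As $k_1\to\infty$, the dyadic averages converge to $A$ in $L^1$, so $\bar N_{k_0}\to N_{k_0}$ in norm. Letting $k_0\to\infty$ next, we may replace $R(\bar N_{k_0})$ by $R_*$ in \eqref{eq:best}.

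Finally, condition on the first $n-n_0$ returns, and let the columns of $V$ be an orthonormal basis of $\mathcal V_k$. Each entry of $V\T\hat S_0V$ has variance $O(1/n_0)$, and $\|\E\hat S_0-\Sigma_{n+1}\|\to0$ by Assumption \ref{as:4}. Hence
\[
\|V\T(\hat S_0-\Sigma_{n+1})V\|=O_P(2^{k^2}n_0^{-1/2})+o(1)=o_P(1).
\]
As $\Sigma_{n+1}\ge c\sigma^2I$, we have $w\T\hat S_0w=(1+o_P(1))\sigma_M^2(w)$ uniformly on $\mathcal V_k$. So $\hat w_{SK}$ attains the minimum in \eqref{eq:best} up to a factor $1+o_P(1)$. \qed

\app{C}{Proof of Theorem \ref{th:lower}}

After a known affine change of the data, $y_i=Ux_i$, where $U$ has the Haar law on the group of orthogonal matrices fixing $e$. The vectors $x_i\sim N(0,\Omega_i)$ are independent of $U$. Recall $N^h$ and $N^+$ from \eqref{eq:Nh}.

\begin{proposition}\label{prop:ov}
For every $z\in\ell^2$ and every statistic $w=w(y_1,\dots,y_n)$ with $|w|\le1$,
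\[
|z\T U\T w|\le\big(z\T Q(N^+)z\big)^{1/2}+o_P(1).
\]
\end{proposition}

\begin{proof}
By approximation, we may assume that $z$ is a finitely supported unit vector. Fix $\eta\in(0,1)$. A number $\varepsilon\in(0,1)$ will be chosen in Step 3. The constants $C$ and $\Lambda$ below do not depend on it.

\emph{Step 1: an observable operator.} Choose a step function on intervals of lengths $\alpha_1,\dots,\alpha_K$ that is within $\varepsilon$ of $A$ in $L^1$. We can take its values $A^1,\dots,A^K$ to be compressions of values of $A$ to $\operatorname{span}(e_0,\dots,e_d)$, where $d$ is so large that this space contains $z$. Compression preserves Assumption \ref{as:2}. Let $I_j$ be the corresponding sets of dates, and put
\[
B_i=I-\Omega_i^{-1},\qquad B^j=I-(I+A^j)^{-1},\qquad S=\sum_jS_j .
\]
Let $\Pi$ be the projection onto $\operatorname{span}(e_1,\dots,e_d)$, and let $G=U\Pi$. For an $M\times M$ matrix $\Phi$ define
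\[
\cK\Phi=\sum_jP\Big(\frac1M\sum_{i\in I_j}y_iy_i\T\Phi B^j-\alpha_j\Phi A^j\Big)\Pi .
\]
This operator is a function of the data, and $\cK U=\cK(ee\T)+\cK G$. It is self-adjoint on the space $\mathbb M=\{\Phi:\Phi=P\Phi\Pi\}$ with the Frobenius inner product $\langle\cdot,\cdot\rangle$. For any vectors $a_i$,
\begin{equation}\label{eq:frob}
\Big\|\frac1M\sum_iy_ia_i\T\Big\|_F^2\le\|S\|\,\frac1M\sum_i|a_i|^2 .
\end{equation}
Taking $a_i=B^j\Phi\T y_i$ gives $\|\cK\|\le C(1+\|S\|)$. Taking $a_i=B^j\Pi x_i$ bounds $\|\cK G\|_F$, by the law of large numbers and the bounds $\|A^j\|_F,\|B^j\|_F\le C$. So there is a constant $\Lambda$ such that, with probability tending to one,
\begin{equation}\label{eq:Lam}
\|\cK\|\le\Lambda-2,\qquad\|\cK G\|_F\le\Lambda .
\end{equation}

\emph{Step 2: the posterior score is asymptotically linear.} For $h\in(0,1)$, introduce the side information $Y_h=\sqrt h\,G+Z$. Here $Z\in\mathbb M$ is independent of everything else, and its $d$ nonzero columns are independent $N(0,P/M)$ vectors. Put
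\[
\Delta_h=\cK U+\sqrt h\,Y_h-(1+h)G\in\mathbb M .
\]
We claim that if $\Phi\in\mathbb M$ is a function of $(y_1,\dots,y_n,Y_h)$ with $\|\Phi\|_F=O_P(1)$, then
\begin{equation}\label{eq:ward}
|\langle\Phi,\Delta_h\rangle|\le C\sqrt\varepsilon\,\|\Phi\|_F+o_P(1).
\end{equation}
Let
\[
\Delta_h'=\frac1M\sum_iP(y_iy_i\T UB_i-UA_i)\Pi+\sqrt h\,Y_h-(1+h)G .
\]
By \eqref{eq:frob} with $a_i=(B_i-B^j)x_i$, we have $\|\Delta_h-\Delta_h'\|_F\le C\sqrt\varepsilon+o_P(1)$. As $d$ is fixed, it suffices to show that $\Upsilon=\varphi\T\Delta_h'e_a\to0$ in $L^2$, for $1\le a\le d$ and every function $\varphi$ of $(y_1,\dots,y_n,Y_h)$ with $\varphi\perp e$ and $|\varphi|\le1$.

Given these observations, the density of $U$ with respect to Haar measure is proportional to $\exp\ell(U)$, where
\[
\ell(U)=\tfrac12\sum_iy_i\T UB_iU\T y_i+M\sqrt h\,\tr(Y_h\T U\Pi).
\]
Consider the vector field
\[
\cX(U)=\varphi e_a\T-Ue_a\varphi\T U=\sum_{a'\ne0,a}(\varphi\T Ue_{a'})\,\cX_{a'}(U),\qquad
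\cX_{a'}(U)=U(e_{a'}e_a\T-e_ae_{a'}\T).
\]
The flow of each $\cX_{a'}$ preserves Haar measure, and the derivative of $\varphi\T Ue_{a'}$ along $\cX_{a'}$ is $-\varphi\T Ue_a$. So $\operatorname{div}\cX=-(M-2)\varphi\T Ue_a$. Differentiating $\ell$ along $\cX$ gives
\[
\frac{\cX\ell}M=\varphi\T\Big(\frac1M\sum_iy_iy_i\T UB_i\Big)e_a
-\varphi\T U\Big(\frac1M\sum_iB_ix_ix_i\T e_a\Big)
+\sqrt h\,\varphi\T Y_he_a-\sqrt h\,\varphi\T U\big(Y_h\T Ue_a\big).
\]
The second and fourth terms are nonlinear in $U$, but the vectors in their brackets concentrate. Since $B_i\Omega_i=A_i$ and $\operatorname{rank}B_i\le r$, the first of these vectors is $M^{-1}\sum_iA_ie_a$ up to an error $O(M^{-1/2})$ in $L^2$. The other is $\sqrt h\,e_a+Z\T Ue_a$, and $\E|Z\T Ue_a|^2=d/M$. Therefore
\[
\frac{\cX\ell+\operatorname{div}\cX}M=\Upsilon+O_{L^2}(M^{-1/2}).
\]
Integration by parts under the posterior law gives $\E[\Upsilon(\cX\ell+\operatorname{div}\cX)]=-\E[\cX\Upsilon]$. For fixed observations, $\Upsilon$ is affine in $U$. Since $\|\cX\|_F\le2$, \eqref{eq:frob} gives $|\cX\Upsilon|\le C(1+\|S\|)$. Hence
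\[
\E\Upsilon^2\le O(M^{-1})+O(M^{-1/2})(\E\Upsilon^2)^{1/2},
\]
which proves \eqref{eq:ward}.

\emph{Step 3: solving the linear equation by a polynomial.} We have
\[
(1+h-\cK)G=\Psi_h-\Delta_h,\qquad\text{where }\Psi_h=\cK(ee\T)+\sqrt h\,Y_h
\]
is observable. The operator $1+h-\cK$ may be singular, so we use several values of $h$. Choose an integer $L$ with $\Lambda\sqrt{2/L}\le\eta/3$. For $1\le l\le L$ put
\[
h_l=l\eta/L,\qquad\rho_l(x)=\big(1-(x-1-h_l)^2/\Lambda^2\big)^\kappa .
\]
At most one of the points $1+h_l$ is at distance less than $\eta/(2L)$ from a given $x$. So, for a large integer $\kappa$, $\sum_l\rho_l(x)^2\le2$ whenever $|x|\le\Lambda-2$. Define polynomials $\pi_l$ by
\[
(1+h_l-x)\,\pi_l(x)=1-\frac{x\rho_l(x)}{1+h_l}.
\]
They do not depend on $\varepsilon$. Now choose $\varepsilon$ so small that
\[
C\sqrt\varepsilon\,\max_l\sup_{|x|\le\Lambda}|\pi_l(x)|\le\eta/3
\qquad\text{and}\qquad \bar F(N)\le F(N)+\eta P\ \text{ for all }N\in\cN .
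\]
The second requirement can be met because the interval averages $\bar A_j$ are within $2\varepsilon$ of $A$ in $L^1$.

Put $\hat G_l=\pi_l(\cK)\Psi_{h_l}$ and $\hat z_l=(e\T z)e+\hat G_lz$. Then
\[
G-\hat G_l=-\pi_l(\cK)\Delta_{h_l}+\frac{\rho_l(\cK)\cK G}{1+h_l}.
\]
On the event \eqref{eq:Lam}, $\sum_l\|\rho_l(\cK)\cK G\|_F^2\le2\Lambda^2$. So the last term has Frobenius norm at most $\eta/3$ for some random index $l$. For $|u|\le1$ we have
\[
u\T(Uz-\hat z_l)=\langle Puz\T\Pi,\;G-\hat G_l\rangle .
\]
For each of the finitely many $l$, apply \eqref{eq:ward} to $\Phi=\pi_l(\cK)(Puz\T\Pi)$ with $u=w$ and with $u=\hat z_l/|\hat z_l|$ (take $u=0$ if $\hat z_l=0$). With probability tending to one, there is then an $l$ such that
\begin{equation}\label{eq:two}
|w\T Uz|\le|\hat z_l|+\eta,\qquad|\hat z_l|^2\le\hat z_l\T Uz+\eta|\hat z_l| .
\end{equation}

\emph{Step 4: bounding the polynomial estimator.} Fix $l$, and condition on the seeds
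\[
g_a=U\T Y_{h_l}e_a=\sqrt{h_l}\,e_a+U\T Ze_a,\qquad1\le a\le d .
\]
They are independent of the $x_i$. By Gaussian tail bounds and the Borel--Cantelli lemma, they almost surely satisfy the hypothesis of Lemma \ref{lem:rec}(b). The vector $U\T\hat z_l$ is obtained from $e,g_1,\dots,g_d$ by finitely many fixed linear combinations and multiplications by the $S_j$ and by $P$. Since $Pp=p-(e\T m(p))e+o_P(1)$, it is a polynomial vector up to $o_P(1)$ along any subsequence of Lemma \ref{lem:poly}. Also $N^{2\eta}\ge h_lP+\bar F(N^{2\eta})$. Lemma \ref{lem:rec}(b) gives
\[
|\hat z_l\T Uz|\le\big(z\T Q(N^{2\eta})z\big)^{1/2}|\hat z_l|+o_P(1).
\]
This statement does not depend on the subsequence. So it holds along the full sequence, and unconditionally by dominated convergence.

Combine it with \eqref{eq:two}, treating the cases $|\hat z_l|\le\eta$ and $|\hat z_l|>\eta$ separately. We get
\[
|w\T Uz|\le\big(z\T Q(N^{2\eta})z\big)^{1/2}+2\eta+o_P(1).
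\]
Let $\eta\downarrow0$.
\end{proof}

\emph{Proof of the theorem.} Put $u=U\T\hat w/|\hat w|$ and $Q=Q(N^+)$. Then
\[
\frac{M\sigma_M^2(\hat w)}{\sigma^2}=\frac{u\T\Omega_{n+1}u}{(e\T u)^2}.
\]
Let $P_*$ be the projection onto the finite-dimensional space spanned by $e$ and the range of $A_*$. On this space, the compact convex set $\{P_*Q^{1/2}u':|u'|\le1\}$ has support function $z\mapsto(z\T Qz)^{1/2}$. Proposition \ref{prop:ov} and a finite net show that $P_*u=P_*Q^{1/2}u'+o_P(1)$ for some $u'$ with $|u'|\le1$. By Cauchy--Schwarz and \eqref{eq:Gsym},
\[
u\T\Omega_{n+1}u\ge u'^\top(I+Q^{1/2}A_*Q^{1/2})u'-o_P(1)
\ge\frac{(e\T Q^{1/2}u')^2}{e\T\Gamma(N^+,A_*)e}-o_P(1)
=R(N^+)(e\T u)^2-o_P(1).
\]
The left side is at least $c$, so the error can be absorbed in a factor $1+o_P(1)$. Hence
\begin{equation}\label{eq:plus}
M\sigma_M^2(\hat w)\ge\sigma^2R(N^+)-o_P(1).
\end{equation}
By Theorem \ref{th:fp}, $R(N^+)=R_*$. For an equivariant rule, the law of the risk does not depend on $U$. This and Theorem \ref{th:upper} give the remaining statements. \qed

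\app{D}{Proof of Theorem \ref{th:stat}}

We first note that the solution of $N=F(N)$ is unique for every path of the form \eqref{eq:one}. Indeed, $s(q)\ge s(b)>0$. So by \eqref{eq:oneF} all solutions have the same kernel, the orthogonal complement of the vectors $Pv(t)$, $0\le t\le T$. Thus $N-N_*$ vanishes on the kernel of $N_*$, and by Theorem \ref{th:fp} it vanishes on the range.

\emph{The two-sided limit.} Let $N_I$ be the solution when the history is a bounded interval $I$, and put $q_I(t)=v(t)\T Q(N_I)v(t)$. Both increase with $I$, and stationarity gives $q_{I+a}(t+a)=q_I(t)$. In particular, $q_{[0,T]}(T)$ increases to a limit $q_\infty$. As $I\uparrow\R$, $q_I(t)$ increases to a constant $\bar q\ge q_\infty$.

Represent $Pv(t)$ by $e^{\mathrm i\omega t}$ in $L^2(f\,d\omega/2\pi)$. By Plancherel's theorem, $\int_\R Pv(t)v(t)\T P\,dt$ is multiplication by $f$. So $N_I$ increases strongly to multiplication by $s(\bar q)f$, and \eqref{eq:qbar} follows.

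For uniqueness, use the odds $o=q/(1-q)$. Equation \eqref{eq:qbar} becomes
\[
1+o=\Big(\frac1{2\pi}\int_{f>0}\frac{d\omega}{1/f(\omega)+s}\Big)^{-1},\qquad
s=\frac{\lambda^2o}{1+(1+\lambda)o}.
\]
The first right side is increasing and concave in $s$, being a harmonic sum of affine functions. The second is increasing and concave in $o$, because $\lambda>-1$. So $o$ is a fixed point of a concave function whose value at zero is $b/(1-b)>0$. There is at most one such point.

\emph{The endpoint.} For trace-class $N\in\cN$ let
\[
\mathcal F_T(N)=\int_0^T\psi\big(\lambda v(t)\T Q(N)v(t)\big)\,dt-\tr\chi(N).
\]
We have $\lambda\psi'(\lambda q)=s(q)$ and $\chi'(x)=x/(1+x)^2$. With $\Theta=I-Q(N)$, the derivative of $\mathcal F_T$ in the direction $X$ is therefore $\tr\big(\Theta(F(N)-N)\Theta X\big)$. It vanishes at $N_{[0,T]}$. The second derivative is bounded by a constant times the squared trace norm of $X$, locally uniformly in $T$. Hence, for $T'>T$,
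\[
\mathcal F_{T'}(N_{[0,T']})-\mathcal F_T(N_{[0,T]})
=\int_T^{T'}\psi(\lambda q_{[0,T]}(t))\,dt+O\big((\tr N_{[0,T']}-\tr N_{[0,T]})^2\big).
\]
The increasing map $T\mapsto N_{[0,T]}$ is continuous in trace norm, because its one-sided limits are solutions and the solution is unique. Summing over finer and finer partitions, the quadratic errors vanish and we obtain
\begin{equation}\label{eq:chain}
\mathcal F_T(N_{[0,T]})=\int_0^T\psi(\lambda q_{[0,t]}(t))\,dt .
\end{equation}
Write $\chi(x)=x\chi_1(x)$, with $\chi_1$ continuous on $[0,\infty)$. By \eqref{eq:oneF}, the left side of \eqref{eq:chain} equals
\[
\int_0^T\Big\{\psi(\lambda q_{[0,T]}(t))-s(q_{[0,T]}(t))\,v(t)\T P\chi_1(N_{[0,T]})Pv(t)\Big\}\,dt .
\]
The integrand is bounded. By stationarity and the strong convergence above, it tends to the right side of \eqref{eq:qinf} as $\min(t,T-t)\to\infty$. Dividing \eqref{eq:chain} by $T$ and letting $T\to\infty$ proves \eqref{eq:qinf}. The function $q\mapsto\psi(\lambda q)$ is strictly increasing on $[0,1]$, so $q_\infty$ is determined. The formula for the risk follows from \eqref{eq:oneF}. \qed

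\app{E}{Proof of Theorem \ref{th:window}}

\emph{Part (a).} If $\tau=0$, then for every $\delta>0$ the rule eventually uses only the last $\lfloor\delta M\rfloor$ returns. Apply \eqref{eq:plus} to this shorter history, for which $N^+\le C\delta P$, and let $\delta\downarrow0$.

Let $\tau>0$, and discard the returns outside the window. Let $X$ be the $M\times n_1$ matrix with columns $x_i$. Let $\bar\Omega$ be the average of the $\Omega_i$ over the window, and put $\bar B=I-\bar\Omega^{-1}$. Fix $a\ge1$, and define $\beta\in\R^{n_1}$ by $\beta_i=x_i\T(B_i-\bar B)e_a$. We claim that
\begin{equation}\label{eq:forget}
u\T X\beta/M\to0\quad\text{in probability}
\end{equation}
whenever $|u|\le1$ and $u$ is a function of $XX\T$, $X\one_{n_1}$ and variables independent of $X$.

Let $A_i'$ be the compression of $A_i$ to $\operatorname{span}(e_0,\dots,e_{d'})$, with $d'\ge a$. Define $\beta'$ from the $A_i'$ as $\beta$ is defined from the $A_i$. It depends only on the matrix $X_1$ formed by the first $d'+1$ rows of $X$. Let $\mathbb P$ be the true law, and let $\mathbb P'$ be the law under which $x_i\sim N(0,I+A_i')$. By Assumptions \ref{as:2} and \ref{as:3}, both $\E|\beta-\beta'|^2$ and the relative entropy $\mathrm{KL}(\mathbb P\|\mathbb P')$ are at most $(\varepsilon_{d'}+o(1))M$, where $\varepsilon_{d'}\to0$ as $d'\to\infty$.

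Write $\beta'=\beta^\parallel+\beta^\perp$, where $\beta^\parallel$ is the projection onto the span of $\one_{n_1}$ and the rows of $X_1$. The matrix $X_1$ has the same law under $\mathbb P$ and $\mathbb P'$. The identity $\sum_i\Omega_i(B_i-\bar B)=0$ also holds for the compressed matrices, so $\E X_1\beta'=0$. Likewise $\E\one_{n_1}\T\beta'=0$. The Gram matrix of the spanning vectors is at least $cn_1I/2$ with probability tending to one. The law of large numbers now gives $|\beta^\parallel|=o_P(\sqrt M)$.

Under $\mathbb P'$, the remaining rows of $X$ are standard Gaussian and independent of $X_1$. Multiply $X$ on the right by a uniform orthogonal matrix that fixes the above span pointwise. This preserves the law of $X$ and leaves $X_1$, $XX\T$ and $X\one_{n_1}$ unchanged. By concentration on the sphere, the event $\mathcal E=\{|u\T X\beta^\perp|>\delta|X\T u||\beta^\perp|\}$ satisfies
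\[
\mathbb P'(\mathcal E)\le2\exp\big(-\delta^2(n_1-d'-2)/2\big).
\]
The entropy inequality $\mathbb P(\mathcal E)\le(\mathrm{KL}(\mathbb P\|\mathbb P')+\log2)/\log(1/\mathbb P'(\mathcal E))$ gives $\limsup\mathbb P(\mathcal E)\le2\varepsilon_{d'}/(\delta^2\tau)$. With probability tending to one, $\|X\|$ and $|\beta'|$ are at most $C\sqrt M$. Letting $d'\to\infty$ and then $\delta\downarrow0$ proves \eqref{eq:forget}.

Now repeat Appendix C with $K=1$ and $\alpha_1=\tau$. Take $A^1$ to be a compression of $\bar A_\tau$ with $\|A^1-\bar A_\tau\|_F\le\varepsilon$. The bounds \eqref{eq:Lam} still hold, since they use only bounded operator and Frobenius norms. The operator $\cK$, and every test matrix in Step 3, now depend only on the window's mean and covariance and on $Y_h$. For such tests, \eqref{eq:forget} with $u=U\T\varphi$ lets us replace each $B_i$ by $\bar B$ in $\Delta_h'$. The resulting matrix is within $C\varepsilon+o_P(1)$ of $\Delta_h$, so \eqref{eq:ward} holds. The remaining steps are unchanged, with $F_\tau$ in place of both $F$ and $\bar F$. They give \eqref{eq:plus} with a solution $N^+$ of $N=F_\tau(N)$.

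\emph{Part (b).} By \eqref{eq:Gsym},
\[
y\T A\Gamma(N,A)Ay=\max_u\big\{2y\T AQ^{1/2}u-u\T(I+Q^{1/2}AQ^{1/2})u\big\}.
\]
The expression in braces is affine in $A$, and its unique maximizer satisfies $Q^{1/2}u=\Gamma(N,A)Ay$. Hence $F_\tau(N)\le F(N)$. If $\tau>0$, $y\perp e$ and $y\T F_\tau(N)y=y\T F(N)y$, then $\Gamma(N,A(t))A(t)y$ must be constant on $[T-\tau,T]$.

Let $N=F_\tau(N)$. The iterates of $F$ starting from $N$ increase to a solution of the full equation, which is $N_*$ by the uniqueness shown in Appendix D. Thus
\[
N\le F_\tau(N_*)\le F(N_*)=N_* .
\]
Suppose that $R(N)=R_*$. By \eqref{eq:oneF} and $Q(N)\le Q_*$, we have $Q(N)v(T)=Q_*v(T)$. This is impossible for $\tau=0$, because $Q_*$ is injective on the closed span of the $Pv(t)$. For $\tau>0$ put $y=(I-Q_*)v(T)$. By \eqref{eq:QN}, $Ny=N_*y$, so $y\T F_\tau(N_*)y=y\T F(N_*)y$. Therefore
\[
\Gamma(N_*,A(t))A(t)y=\frac{\lambda\,v(t)\T y}{1+\lambda v(t)\T Q_*v(t)}\;Q_*v(t)
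\]
is constant on the window. Since $e\T Q_*v(t)=\sqrt b$, the scalar factor is constant. It is nonzero at $t=T$, because $Pv(T)\ne0$. So $Q_*v(t)$ is constant on the window, and hence so is $v(t)$. This is a contradiction, and we conclude that $R(N)>R_*$.

The set $\{N:0\le N\le N_*\}$ is compact in norm, because $N_*$ is a compact operator. So the pairs $(\tau,N)$ with $\tau\in[0,T]$ and $N=F_\tau(N)$ form a compact set, on which $R(N)-R_*$ has a positive minimum $\delta$. Apply (a) along subsequences on which $n_1/M$ converges.

\emph{Part (c).} The iterates \eqref{eq:iter} are multiples of $e_1e_1\T+e_2e_2\T$. So $N_*=\kappa(e_1e_1\T+e_2e_2\T)$, the function $q$ is constant, and $\kappa=\pi s(q)/2$. The odds $o=q/(1-q)=1+2\kappa$ satisfy
\[
1+(1+\lambda)o=\frac{\pi\lambda^2o}{o-1}.
\]
As $\lambda\downarrow-1$, this forces $o\to\infty$ and $(1+\lambda)o\to\pi-1$. Hence
\[
1+\lambda q=\frac{1+(1+\lambda)o}{1+o}\sim\frac{\pi(1+\lambda)}{\pi-1},
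\]
and \eqref{eq:oneF} gives the stated behaviour of $R_*$.

For window rules, let $N=F_\tau(N)$ and now put $\kappa=\|N\|$. Let $A$ be $A_*$ or $\bar A_\tau$, and let $\Omega=I+A$. Then $0<\Omega\le I$ and $e\T\Omega e\ge1/2$. For every $z$ we have $(e\T z)^2/2\le2z\T\Omega z+2|Pz|^2$, so $|z|^2\le4z\T\Omega z+5|Pz|^2$. Therefore
\[
\Gamma(N,A)\le(\Omega+P/\kappa)^{-1}\le(4+5\kappa)I,
\]
where the case $\kappa=0$ follows by continuity. Thus $R(N)\ge1/(4+5\kappa)$ and $\kappa\le\tau(4+5\kappa)$.

If $\tau\le1/10$, the second inequality gives $\kappa\le4/5$. If $\tau\in[1/10,2\pi]$, then by compactness the average of $v(t)v(t)\T$ over the window has norm at most $1-c_1$, for an absolute constant $c_1>0$. By \eqref{eq:var}, $\Gamma(N,\bar A_\tau)\le(I+\bar A_\tau)^{-1}\le c_1^{-1}I$, so $\kappa\le2\pi/c_1$. In both cases $R(N)$ is bounded below by a positive absolute constant. Part (a), applied along subsequences, completes the proof. \qed

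\end{document}
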